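\documentclass[sigconf,nonacm]{acmart}
\setcopyright{none}
\title{Sharp Residual Certificates for Distance to Mean--Variance Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\MV}{\operatorname{MV}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\TT}{\mathcal T}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{abstract}
A portfolio agent can leave almost no gain from changing any single action and still be far from mean--variance equilibrium. We strengthen the residual certificate of Tavakoli et al.\ from one-step gains to distance from the equilibrium policy itself. The new bound contains their theorem, needs neither a finite state space nor a Markov market, and admits convex constraints and holding charges. Its constants are exact: a two-regime market attains the bound for every horizon and every choice of residual sizes. Let $\rho$ measure state persistence and let $\beta$ be the Sharpe ratio times the return--state correlation. Small one-step gains control policy distance uniformly in the horizon if and only if $\beta^2<(1-\rho)/(1+\rho)$. Above this threshold, the amplification factor $\Gamma_T$ grows exponentially. Without any mixing, we find the optimal mean-square constant in terms of the cumulative squared Sharpe ratio. Finally, we audit $d$ assets in a finite-state market from one dependent history. Up to logarithms, $(\sqrt d+\Gamma_T^2)/\varepsilon^2$ transitions per state are necessary and sufficient to certify a small distance $\varepsilon$. The threshold therefore limits every statistical audit.
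\end{abstract}
\keywords{financial reinforcement learning, equilibrium, actor--critic, a posteriori bounds, model validation}
\maketitle

\section{Introduction}
A validator can ask two questions about a learned investment policy. Would changing today's action help, if later decisions stay as they are? And how far is the policy from the equilibrium that the mandate prescribes? The answers can differ greatly. Each date hedges the expected gains of later dates, so a late error changes earlier best responses. Those responses change expected gains in turn.

Tavakoli et al.~\cite{tavakoli2026}, Theorem~1, answer the first question in a finite Markov market, using actor and critic residuals. They note that this does not bound global regret, and their experiments measure policy distance with an equilibrium oracle. Their Section~7 lists unknown regimes, wealth-dependent policies and dependent audit data among the open cases.

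We answer both questions with one recursion. At each date that is allowed to re-optimise, their mixing coefficient $\rho$ is replaced by
\begin{equation}\label{eq:Lambda}
 \Lambda(\rho,\beta)=\max_{0\le\lambda\le\rho}
 \bigl(\lambda+\beta\sqrt{1-\lambda^2}\bigr).
\end{equation}
The maximiser is $\lambda^*=\min\{\rho,(1+\beta^2)^{-1/2}\}$. The first term carries the predictable part of a continuation error. The second carries the expected return from hedging its unpredictable part. The two parts cannot both be maximal, and accounting for this trade-off makes the bound exact.

\paragraph{Contributions.}
We prove: (i) a certificate for one-step gains and equilibrium distance in general markets, with consequences for regret and wealth-dependent rules; (ii) the exact worst-case mean-square error of the whole policy; (iii) attainment of these bounds and a sharp threshold for horizon-free certification; and (iv) a single-history audit whose sample size is optimal, up to a logarithm, jointly in dimension, horizon and small tolerance.

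\paragraph{Roadmap.}
Section~\ref{sec:model} sets out the market and the reference policies. Section~\ref{sec:cert} proves the certificates and their sharpness. Section~\ref{sec:audit} states the statistical result, and Section~\ref{sec:finance} draws financial consequences. Sections~\ref{sec:upper}--\ref{sec:lower} contain the statistical proofs.

\section{Related work}
\paragraph{Equilibrium and its stability.}
Basak and Chabakauri~\cite{basak2010} derive the equilibrium and its hedging demand. Czichowsky~\cite{czichowsky2013}, Lemmas~3.2--3.3 and Eq.~(3.9), gives the recursion in general filtrations and relates it to the F\"ollmer--Schweizer decomposition. That decomposition is continuous when the cumulative squared Sharpe ratio is bounded~\cite{monat1995,pham1998}. Bender and Steiner~\cite{bender2013} give a posteriori estimates for backward stochastic differential equations. Mean-square stability with \emph{some} exponential constant is thus an established idea. Our contribution is the exact constant, its statewise counterpart, and the mixing condition that removes the horizon. Desmettre~\cite{desmettre2026}, Theorem~2.14, treats a different error, the time discretisation of smooth diffusion equilibria.

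\paragraph{Policy certification.}
The closest result is Theorem~1 of Tavakoli et al.~\cite{tavakoli2026}. We keep their offset-invariant treatment of the critic and reuse their one-period comparison of gains. Huh~\cite{huh2026}, Proposition~4 and Lemma~2, converts a duality gap into policy distance for expected-utility portfolios. That conversion needs the target to maximise initial value, which an equilibrium generally does not.

\paragraph{Statistical audits.}
Section~8 of~\cite{tavakoli2026} treats one bounded asset and independent data, without a lower bound. We use the paired observations of their Eq.~(14). The $\sqrt d$ testing rate and its random-sign lower bound are classical~\cite{ingster2003}, as is estimating a squared norm by an inner product of independent averages; see~\cite{kong2018} for regression. The new point is that the costs of dimension and horizon add, and that both are unavoidable.

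\section{Objectives and market coefficients}\label{sec:model}
\subsection{Market and norms}
Let $\TT=\{0,\dots,T-1\}$. The observed exogenous state $Z_t$ takes values in a standard Borel space. Given the past, the joint law of excess returns $R_t\in\mathbb R^d$ and $Z_{t+1}$ depends only on $Z_t$. Since $Z_t$ may be the entire observed history, hidden regimes and non-Markov returns are included. Subscript $t$ on a moment means conditioning on $Z_t=z$, and we usually suppress $z$. Returns have mean $m_t$ and finite covariance $\Sigma_t\succ0$. Write $\|v\|_\Sigma^2=v^\top\Sigma_tv$ and $P_tf=\E_tf(Z_{t+1})$.

Wealth satisfies
\[
 X_{t+1}=sX_t+R_t^\top u_t-k_t(Z_t,u_t),
\]
where $s>0$ is deterministic and $k_t$ is a convex holding charge, possibly zero. We express positions in terminal units, $w_t=H_tu_t$ with $H_t=s^{T-t-1}$. They lie in a nonempty closed convex set $\mathcal C_t(z)$. All data are measurable in $z$. A position $v$ contributes
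\begin{equation}\label{eq:gain}
 \mu_t(v)+(R_t-m_t)^\top v
\end{equation}
to terminal wealth, where $\mu_t(v)=m_t^\top v-H_tk_t(z,v/H_t)$ is concave.

Fix $p\in\{2,\infty\}$. For a function of the date-$t$ state, $\|f\|_\infty$ is the supremum norm and $\|f\|_2$ is the $L^2$ norm under the law of $Z_t$. Put $[f]_p=\inf_{b\in\mathbb R}\|f-b\|_p$. This is half the span for $p=\infty$ and the standard deviation for $p=2$. Choose constants $\rho_t,\kappa_t\in[0,1]$ and $\theta_t<\infty$ such that
\begin{align}
 [P_tf]_p&\le\rho_t[f]_p,\label{eq:rho}\\
 \|\Cov_t(R_t,f)\|_{\Sigma^{-1}}&\le\kappa_t\sd_t(f),\label{eq:kappa}\\
 |\mu_t(v)-\mu_t(v')|&\le\theta_t\|v-v'\|_\Sigma,\label{eq:theta}
\end{align}
for every $f(Z_{t+1})$ of finite norm and all feasible $v,v'$. For $p=2$, statewise statements are understood almost surely.

The first two conditions impose no restriction. Conditional expectation permits $\rho_t=1$, and Cauchy--Schwarz permits $\kappa_t=1$. The best $\rho_t$ is the Dobrushin coefficient for $p=\infty$ and the maximal correlation for $p=2$. Without charges, any bound on the conditional Sharpe ratio $\|m_t\|_{\Sigma^{-1}}$ serves as $\theta_t$.

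\subsection{Reference policies}
The criterion is $\MV=\E-\varphi\Var$, applied conditionally to terminal wealth, with $\varphi>0$. Suppose later positions have expected total gain $f(Z_{t+1})$. By Eq.~\eqref{eq:gain} and the tower property, the date-$t$ criterion is, up to a constant,
\begin{equation}\label{eq:J}
 J_t^f(v)=\mu_t(v)-\varphi\|v\|_\Sigma^2-2\varphi\Cov_t(R_t,f)^\top v.
\end{equation}
It has a unique feasible maximiser $v_t[f]$. For a feasible candidate policy $w$, define its root gain by
\[
 G_t[f]=\sqrt{\bigl(J_t^f(v_t[f])-J_t^f(w_t)\bigr)/\varphi}.
\]

Let $A\subseteq\TT$ be the dates that re-optimise. Starting from $a_T^A=0$, set
\begin{equation}\label{eq:reference}
 w_t^A=\begin{cases}v_t[a_{t+1}^A],&t\in A,\\ w_t,&t\notin A,\end{cases}
 \qquad a_t^A=\mu_t(w_t^A)+P_ta_{t+1}^A.
\end{equation}
The gain from replacing $w_t$, given this continuation, is $\mathcal E_t^A=\varphi G_t[a_{t+1}^A]^2$. For $A=\emptyset$ it is the one-step gain of~\cite{tavakoli2026}. For $A=\TT$, Eq.~\eqref{eq:reference} is backward induction and defines the unique equilibrium $(w^\eq,a^\eq)$.

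A critic is any sequence of functions $c_0,\dots,c_T$. We assume that $c_t$, $\|w_t\|_\Sigma$ and $\mu_t(w_t)$ have finite $p$-norm. Completing the square gives $G_t[f]\le\theta_t/(2\varphi)+\|w_t\|_\Sigma+\sd_t(f)$. Together with Eq.~\eqref{eq:one} below, this shows by backward induction that all reference quantities have finite norm.

\section{Certifying distance from equilibrium}\label{sec:cert}
\subsection{A recursion that allows re-optimisation}
The actor residual is $\alpha_t=G_t[c_{t+1}]$. The critic residuals are $e_T^A=c_T$ and
\begin{equation}\label{eq:residual}
 e_t^A=c_t-P_tc_{t+1}-
 \begin{cases}\mu_t(v_t[c_{t+1}]),&t\in A,\\ \mu_t(w_t),&t\notin A.\end{cases}
\end{equation}
Take any $\eta_t\ge[e_t^A]_p$, put $\beta_t=\theta_t\kappa_t\mathbf 1_{t\in A}$, and define
\begin{equation}\label{eq:S}
 S_T=\eta_T,\qquad S_t=\eta_t+\Lambda(\rho_t,\beta_t)S_{t+1}.
\end{equation}
These quantities use only the candidate, the critic and one-period information about the market.

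\begin{theorem}\label{th:main}
For $p\in\{2,\infty\}$, every $A\subseteq\TT$ and every $t\in\TT$,
\begin{equation}\label{eq:main}
 \Bigl\|\sqrt{\mathcal E_t^A/\varphi}-\alpha_t\Bigr\|_p\le\kappa_tS_{t+1}.
\end{equation}
Moreover, $\varphi\|w_t-w_t^\eq\|_\Sigma^2\le\mathcal E_t^\TT$. In particular, with $A=\TT$ and $p=\infty$, every state satisfies
\begin{equation}\label{eq:distance}
 \|w_t(z)-w_t^\eq(z)\|_\Sigma\le\alpha_t(z)+\kappa_tS_{t+1}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: one period.} Fix a date and state. Since $J^f+\varphi\|\cdot\|_\Sigma^2$ is concave, every feasible $v$ satisfies
\begin{equation}\label{eq:growth}
 J^f(v)\le J^f(v[f])-\varphi\|v-v[f]\|_\Sigma^2.
\end{equation}
Let $b=\|\Cov(R,f-f')\|_{\Sigma^{-1}}$. The difference $J^f-J^{f'}$ is linear, with Lipschitz constant $2\varphi b$ in $\|\cdot\|_\Sigma$. We claim
\begin{equation}\label{eq:one}
\begin{gathered}
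 \|w-v[f]\|_\Sigma\le G[f],\qquad\|v[f]-v[f']\|_\Sigma\le b,\\
 |G[f]-G[f']|\le b.
\end{gathered}
\end{equation}
The first inequality is Eq.~\eqref{eq:growth} at $w$. For the second, add Eq.~\eqref{eq:growth} for $f$ at $v[f']$ and for $f'$ at $v[f]$. This gives $\|v[f]-v[f']\|_\Sigma^2\le b\|v[f]-v[f']\|_\Sigma$. For the third we follow~\cite{tavakoli2026}. With $x=\|v-v[f']\|_\Sigma$,
\[
 \frac{J^f(v)-J^f(w)}{\varphi}\le G[f']^2-x^2+2b(x+G[f'])\le(G[f']+b)^2.
\]
Maximise over $v$, then exchange $f$ and $f'$.

\emph{Step 2: propagation.} We show that, if $|q|\le\beta\sd_t(f)$ statewise, then
\begin{equation}\label{eq:key}
 [P_tf+q]_p\le\Lambda(\rho_t,\beta)[f]_p.
\end{equation}
The case $[f]_p=0$ is immediate, so normalise to $[f]_p=1$.

For $p=2$, put $\lambda=[P_tf]_2\le\rho_t$. The law of total variance gives
\begin{equation}\label{eq:total}
 \|\sd_t(f)\|_2=\sqrt{1-\lambda^2},\qquad
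 [P_tf+q]_2\le\lambda+\beta\sqrt{1-\lambda^2}.
\end{equation}

For $p=\infty$, subtract a constant so that $|f|\le1$. Let $x,x'$ be the values of $P_tf$ at two states, and put $\lambda=|x-x'|/2\le\rho_t$. The conditional variances at these states are at most $1-x^2$ and $1-x'^2$. Hence the two values of $P_tf+q$ differ by at most
\[
 2\lambda+\beta\bigl(\sqrt{1-x^2}+\sqrt{1-x'^2}\bigr)
 \le2\lambda+2\beta\sqrt{1-\lambda^2}.
\]
The last step is concavity of $y\mapsto\sqrt{1-y^2}$ at the points $x$ and $-x'$. Taking the supremum over pairs of states proves Eq.~\eqref{eq:key}.

\emph{Step 3: induction.} Let $\Delta_t=c_t-a_t^A$. Then $\Delta_T=e_T^A$ and
\begin{equation}\label{eq:error}
\begin{gathered}
 \Delta_t=e_t^A+P_t\Delta_{t+1}+q_t,\\
 q_t=\mathbf 1_{t\in A}\bigl(\mu_t(v_t[c_{t+1}])-\mu_t(v_t[a^A_{t+1}])\bigr).
\end{gathered}
\end{equation}
Equations~\eqref{eq:kappa}, \eqref{eq:theta} and~\eqref{eq:one} give $|q_t|\le\beta_t\sd_t(\Delta_{t+1})$. Step~2 therefore yields $[\Delta_t]_p\le S_t$. Equation~\eqref{eq:one} also gives
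\begin{equation}\label{eq:pointwise}
 |G_t[a_{t+1}^A]-\alpha_t|\le\kappa_t\sd_t(\Delta_{t+1}).
\end{equation}
Since $\|\sd_t(f)\|_p\le[f]_p$, Eq.~\eqref{eq:main} follows. The distance statements follow from the first inequality of Eq.~\eqref{eq:one}.
\end{proof}

Take $A=\emptyset$, $p=\infty$ and $\kappa_t=1$. Then $\Lambda(\rho_t,0)=\rho_t$, our $S_t$ is half that of~\cite{tavakoli2026}, and the upper side of Eq.~\eqref{eq:main} is their Theorem~1, including its constrained form. Their residuals also suffice for equilibrium distance. Indeed, Eqs.~\eqref{eq:theta} and~\eqref{eq:one} give
\begin{equation}\label{eq:convert}
 [e_t^\TT]_p\le[e_t^\emptyset]_p+\theta_t\|\alpha_t\|_p,\qquad t<T.
\end{equation}

\subsection{Error of the whole policy}
Consider the risk-weighted policy distance
\[
 D^2=\sum_{t\in\TT}\E\|w_t-w_t^\eq\|_\Sigma^2.
\]
Summing Theorem~\ref{th:main} over dates is wasteful, because its worst cases at different dates are incompatible. For $\lambda\in\prod_{t\in\TT}[0,\rho_t]$, define deterministic sequences by $y_T=\eta_T$ and
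\begin{equation}\label{eq:y}
 \zeta_t=\sqrt{1-\lambda_t^2}\,y_{t+1},\qquad
 y_t=\eta_t+\lambda_ty_{t+1}+\beta_t\zeta_t.
\end{equation}
Let $h(x)=\log x+1/x-1$ on $[1,\infty)$ and let $\Phi=h^{-1}$. Then $e^K\le\Phi(K)<e^{1+K}$.

\begin{theorem}\label{th:whole}
Take $p=2$ and $A=\TT$. Put $\bar\alpha_t=\|\alpha_t\|_2$, $\bar\kappa=\max_t\kappa_t$ and $K_t=\sum_{k=1}^{t-1}\beta_k^2$. Then
\begin{align}
 D&\le\max_\lambda\Bigl(\sum_{t\in\TT}(\bar\alpha_t+\kappa_t\zeta_t)^2\Bigr)^{1/2}\label{eq:exact}\\
 &\le\Bigl(\sum_{t\in\TT}\bar\alpha_t^2\Bigr)^{1/2}
 +\bar\kappa\sum_{t=1}^T\sqrt{\Phi(K_t)}\,\eta_t.\label{eq:closed}
\end{align}
\end{theorem}
\begin{proof}
Choose $\lambda_t=[P_t\Delta_{t+1}]_2/[\Delta_{t+1}]_2$, with $0/0=0$. Equations~\eqref{eq:total} and~\eqref{eq:error} give $[\Delta_t]_2\le y_t$ and $\|\sd_t(\Delta_{t+1})\|_2\le\zeta_t$ by backward induction. Equation~\eqref{eq:pointwise} then proves Eq.~\eqref{eq:exact}.

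Since $h'(x)=(x-1)/x^2$, any $1\le\psi\le\psi'$ satisfy
\begin{equation}\label{eq:h}
 (\psi-1)\Bigl(\frac1\psi-\frac1{\psi'}\Bigr)\le h(\psi')-h(\psi)
 \le(\psi'-1)\Bigl(\frac1\psi-\frac1{\psi'}\Bigr).
\end{equation}
For $1\le t<T$, take $\psi=\Phi(K_t)$ and $\psi'=\Phi(K_{t+1})$. If $\beta_t>0$, the upper bound reads $\beta_t^2/(\psi'-1)+1/\psi'\le1/\psi$. Cauchy--Schwarz then gives
\begin{equation}\label{eq:quad}
 \psi(\beta_t\zeta+x)^2\le(\psi'-1)\zeta^2+\psi'x^2
\end{equation}
for all real $\zeta,x$. If $\beta_t=0$, this holds because $\psi'=\psi\ge1$.

Now fix any $\lambda$ and let $M_t^2=\sum_{k=t}^{T-1}\zeta_k^2+\Phi(K_t)y_t^2$. Apply Eq.~\eqref{eq:quad} with $\zeta=\zeta_t$ and $x=\lambda_ty_{t+1}$, so that $\zeta^2+x^2=y_{t+1}^2$. The triangle inequality yields
\[
 M_t\le M_{t+1}+\sqrt{\Phi(K_t)}\,\eta_t,\qquad M_T=\sqrt{\Phi(K_T)}\,\eta_T.
\]
Finally, $\zeta_0\le y_1$ and $\Phi(K_1)=1$ imply $\sum_t\zeta_t^2\le M_1^2$. One more triangle inequality proves Eq.~\eqref{eq:closed}.
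\end{proof}

Equation~\eqref{eq:closed} assumes no mixing. Its coefficients stay bounded under arbitrarily frequent rebalancing, provided $\sum_t\theta_t^2$ stays bounded.

\subsection{Attainment and the stability threshold}
\begin{theorem}\label{th:sharp}
Fix $p$, $A$, the coefficients $(\rho_t,\kappa_t,\theta_t)$, nonnegative numbers $\bar\alpha_t,\eta_t$, and $\lambda\in\prod_t[0,\rho_t]$. There are a two-regime, one-asset market with these coefficient bounds, a policy and a critic such that $\alpha_t\equiv\bar\alpha_t$, $[e_t^A]_p=\eta_t$ and, at every date and state,
\begin{equation}\label{eq:attain}
 \sqrt{\mathcal E_t^A/\varphi}=\|w_t-v_t[a_{t+1}^A]\|_\Sigma=\bar\alpha_t+\kappa_t\zeta_t.
\end{equation}
Consequently, Eqs.~\eqref{eq:main}--\eqref{eq:distance} are attained at any prescribed date, and Eq.~\eqref{eq:exact} is attained. For no $K>0$ can $\Phi(K)$ in Eq.~\eqref{eq:closed} be replaced by a smaller number.
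\end{theorem}
\begin{proof}
Let $Z_t\in\{-1,1\}$ be Markov, with $Z_0$ uniform and $\E_tZ_{t+1}=\lambda_tZ_t$. Put $I_t=(Z_{t+1}-\lambda_tZ_t)/\sqrt{1-\lambda_t^2}$. If $\lambda_t=1$, use an independent fair sign instead. With independent standard normals $W_t$, let
\begin{equation}\label{eq:market}
 R_t=-\theta_tZ_t+\kappa_tI_t+\sqrt{1-\kappa_t^2}\,W_t.
\end{equation}
There are no constraints or charges. Then $m_t=-\theta_tz$, $\Sigma_t=1$ and $\Cov_t(R_t,Z_{t+1})=\kappa_t\sqrt{1-\lambda_t^2}$. Every function of the state has the form $b+b'z$, with seminorm $|b'|$ for both values of $p$. Conditions~\eqref{eq:rho}--\eqref{eq:theta} follow. Also $v_t[f]=m_t/(2\varphi)-\Cov_t(R_t,f)$ and $G_t[f]=|v_t[f]-w_t|$.

Start from $c_T=y_Tz$ and work backwards. Set $w_t=v_t[c_{t+1}]-\bar\alpha_t$, obtain $a_t^A$ from Eq.~\eqref{eq:reference}, and set $c_t=a_t^A+y_tz$. Then $v_t[a_{t+1}^A]-v_t[c_{t+1}]=\kappa_t\zeta_t$, which proves Eq.~\eqref{eq:attain}. In Eq.~\eqref{eq:error} we have $q_t=\beta_t\zeta_tz$, so Eq.~\eqref{eq:y} gives $e_t^A=\eta_tz$.

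To attain Theorem~\ref{th:main} at date $t$, take $\lambda_t=0$ and let each later $\lambda_k$ maximise Eq.~\eqref{eq:Lambda}. Then $\zeta_t=S_{t+1}$. To attain Eq.~\eqref{eq:exact}, take its maximiser.

For the last claim, take $A=\TT$, $\rho_t=1$, $\kappa_t=\kappa>0$ and $\beta_t^2=\beta^2=K/(T-1)$. Let $\eta_T=1$ and let all other residuals vanish. By Eq.~\eqref{eq:y}, the largest attainable $D^2$ is $\kappa^2\psi_T$, where $\psi_1=1$ and
\[
 \psi_{t+1}=\max_{\zeta^2+x^2=1}\{\zeta^2+\psi_t(\beta\zeta+x)^2\}.
\]
The maximum can be taken at $\zeta,x\ge0$. The sequence is nondecreasing, and $\psi_T\le\Phi(K)$ by Theorem~\ref{th:whole}. The characteristic equation of this quadratic form is
\[
 \beta^2\psi_t\psi_{t+1}=(\psi_{t+1}-1)(\psi_{t+1}-\psi_t).
\]
Hence $\psi_{t+1}-\psi_t\le\beta\Phi(K)$. The lower bound in Eq.~\eqref{eq:h} gives $h(\psi_{t+1})-h(\psi_t)\ge\beta^2-(\psi_{t+1}-\psi_t)^2$. Summing, $h(\psi_T)\ge K-\beta\Phi(K)^2$. Thus $\psi_T\to\Phi(K)$ as $T\to\infty$.
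\end{proof}

For constant coefficients and $T\ge2$, write $\beta=\theta\kappa$, $\Lambda=\Lambda(\rho,\beta)$ and
\begin{equation}\label{eq:Gamma}
 \Gamma_T=1+\Lambda+\dots+\Lambda^{T-2}.
\end{equation}

\begin{corollary}\label{cor:threshold}
Let $\beta,\tau>0$ and $p=\infty$. Consider all markets with coefficient bounds $(\rho,\kappa,\theta)$ and all policies whose one-step gains are everywhere at most $\varphi\tau^2$. The largest possible value of $\sup_{t,z}\|w_t-w_t^\eq\|_\Sigma$ is exactly $\tau(1+\beta\Gamma_T)$. It is bounded in $T$ if and only if
\begin{equation}\label{eq:threshold}
 \beta^2<\frac{1-\rho}{1+\rho}.
\end{equation}
It grows linearly at equality and exponentially above it.
\end{corollary}
\begin{proof}
Use the critic $c=a^\emptyset$. Then $e^\emptyset=0$ and $\alpha_t\le\tau$, so Eqs.~\eqref{eq:distance} and~\eqref{eq:convert} give the upper bound.

Conversely, attain Eq.~\eqref{eq:distance} at date zero with $\bar\alpha_t=\tau$, $\eta_T=0$ and $\eta_t=\theta\tau$ for $t<T$. In that construction $e_t^\emptyset=e_t^\TT-\theta\tau z=0$. The critic is therefore exact for $w$, and every one-step gain equals $\varphi\tau^2$.

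For $\lambda<1$, the sign of $\lambda+\beta\sqrt{1-\lambda^2}-1$ is that of $\beta^2-(1-\lambda)/(1+\lambda)$, which increases in $\lambda$. The three cases are thus $\Lambda<1$, $\Lambda=1$ and $\Lambda>1$.
\end{proof}

The instability needs neither arbitrage nor a time-varying market. For $\kappa<1$, the returns in Eq.~\eqref{eq:market} have full conditional support. Using $\lambda^*$ at every date still gives distance $\tau(1+\beta\sqrt{1-\lambda^{*2}}\,\Gamma_T)$. When $\Lambda>1$, the choice $\tau=\Lambda^{-T/2}$ sends the certificate of~\cite{tavakoli2026} to zero while the distance tends to infinity.

\section{Auditing one dependent history}\label{sec:audit}
Let the market be time-homogeneous and irreducible on $N\ge2$ states, without constraints or charges. Its law is unknown, but bounds $(\rho,\kappa,\theta)$ for $p=\infty$ are given. A pair $(w,c)$ with $c_T=0$ is fixed before the audit; it may have been trained on an earlier part of the same history. Put
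\[
 Y_t=R^\top w_t(z)+c_{t+1}(Z').
\]
We assume that, at each state, $Y_t-\E Y_t$ and every unit projection of $\Sigma^{-1/2}(R-m)$ have sub-Gaussian norm at most a known $L$.

The auditor follows one path and records the first $n$ transitions $(R,Z')$ out of each state. An audit is \emph{$(\varepsilon,\delta)$-decisive} if it meets two requirements under these assumptions. It accepts with probability at least $1-\delta$ whenever $(w,c)=(w^\eq,a^\eq)$. It accepts with probability at most $\delta$ whenever $\max_{t,z}\|w_t-w_t^\eq\|_\Sigma>\varepsilon$.

For $0<\delta\le1/4$, set $\ell=\log(14NT/\delta)$ and
\[
 r_0=\sqrt{\ell/n},\qquad r_d=\sqrt{(d+\ell)/n},\qquad r=\sqrt{r_0r_d}.
\]
Below, $C$ denotes constants depending only on $(L,\theta,\varphi)$, and $\alpha_{\max}=\max_{t,z}\alpha_t(z)$.

\begin{theorem}\label{th:data}
Let $S$ be given by Eq.~\eqref{eq:S} with $A=\TT$ and $\eta_t=[e_t^\TT]_\infty$.

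(a) If $n\ge C(d^{3/2}+\ell)$, there are statistics $B_t(z)$ such that, with probability at least $1-\delta$, all dates and states satisfy
\begin{align*}
 &\|w_t(z)-w_t^\eq(z)\|_\Sigma\le B_t(z)\\
 &\quad\le\alpha_t(z)+\kappa S_{t+1}+C\{r+\Gamma_T(r_0+r_d\alpha_{\max})\}.
\end{align*}
For $\varepsilon\le d^{-1/2}$, accepting when $\max B\le\varepsilon$ is $(\varepsilon,\delta)$-decisive once
\begin{equation}\label{eq:nupper}
 n\ge C\bigl(\sqrt{d\ell}+\Gamma_T^2\ell\bigr)/\varepsilon^2.
\end{equation}

(b) Suppose $0<\kappa<1$ and $\theta>0$. There are positive $L_0,\varepsilon_0,C_*$, depending only on $(\rho,\kappa,\theta,\varphi)$, such that for $L\ge L_0$ and $\varepsilon\le\varepsilon_0$ every $(\varepsilon,\delta)$-decisive audit needs
\begin{equation}\label{eq:nlower}
 n\ge\bigl(\sqrt{d\log(1/\delta)}+\Gamma_T^2\log(1/\delta)\bigr)/(C_*\varepsilon^2).
\end{equation}
\end{theorem}

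Sections~\ref{sec:upper} and~\ref{sec:lower} give the proofs. Under Eq.~\eqref{eq:threshold}, the horizon enters only through a logarithm. Above the threshold, every method needs exponentially many observations in the worst case, whether or not it uses residuals.

\section{Financial interpretation and validation}\label{sec:finance}
\paragraph{Terminal wealth and regret.}
Let $U=X_T^w-X_T^\eq$, from equal initial wealth. In Eq.~\eqref{eq:gain}, the centred terms are martingale differences and the means are Lipschitz. Hence
\begin{equation}\label{eq:wealth}
 \|U\|_2\le D+\sum_t\theta_t\bigl(\E\|w_t-w_t^\eq\|_\Sigma^2\bigr)^{1/2}
 \le(1+\sqrt\Theta)D,
\end{equation}
where $\Theta=\sum_t\theta_t^2$. For any square-integrable $X$ and $V$, expanding the variance gives
\begin{equation}\label{eq:mv}
 \MV(X+V)-\MV(X)\le\|V\|_2\,(1+2\varphi\sd X).
\end{equation}
The initial mean--variance shortfall of $w$ relative to equilibrium is therefore at most $(1+\sqrt\Theta)D\,(1+2\varphi\sd X_T^w)$. Theorem~\ref{th:whole} bounds this without an equilibrium oracle.

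\paragraph{Wealth-dependent rules.}
Suppose the candidate also reads an internal variable, such as wealth or a recurrent memory, that does not affect returns, constraints or charges. Append this variable to $Z_t$ and let it evolve under the candidate rule. The enlarged process is Markov and its equilibrium is unchanged, so both distance certificates apply. We can also bound a deviation to which the rule later \emph{reacts}.

\begin{corollary}\label{cor:feedback}
Let $b_k$ bound the right-hand side of Eq.~\eqref{eq:distance} at date $k$ over all enlarged states. Put
\[
 \nu=\Bigl(\sum_{k>t}b_k^2\Bigr)^{1/2}+\sum_{k>t}\theta_kb_k,
 \qquad\sigma=\sd_t(X_T^w).
\]
The gain from changing the date-$t$ action and then following the feedback rule is at most $\varphi(b_t+2\nu)^2+2\nu(1+2\varphi\sigma)$.
\end{corollary}
\begin{proof}
Condition on the current enlarged state. After action $v$, let $X_v$ be terminal wealth under equilibrium and $\widetilde X_v$ terminal wealth under the rule. The argument for Eq.~\eqref{eq:wealth} gives $\|\widetilde X_v-X_v\|_2\le\nu$ for every $v$. With $x=\|v-w_t^\eq\|_\Sigma$, it follows that $\sd X_v\le\sigma+\nu+b_t+x$. Equations~\eqref{eq:mv}, \eqref{eq:growth} and~\eqref{eq:main} give
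\begin{align*}
 \MV(\widetilde X_v)-\MV(X_v)&\le\nu\{1+2\varphi(\sigma+\nu+b_t+x)\},\\
 \MV(X_v)-\MV(X_{w_t})&\le\varphi(b_t^2-x^2),\\
 \MV(X_{w_t})-\MV(\widetilde X_{w_t})&\le\nu(1+2\varphi\sigma).
\end{align*}
Add these and use $2\nu x-x^2\le\nu^2$.
\end{proof}

\paragraph{A worked comparison.}
The audit market of~\cite{tavakoli2026}, Sections~5.1 and~6.2, has two regimes and staying probability $0.8$, so $\rho=0.6$. Its edge means are $(0.09,-0.05)$ and $(0.04,-0.02)$, with independent noise $\pm0.12$. The first regime determines both remaining coefficients. There the mean return is $0.062$ and the variance is $0.017536$, of which the successor regime explains $0.003136$. Thus $\kappa<0.423$, $\beta<0.198$ and $\Lambda<0.759$.

If critic residuals have half-span at most $\eta$, the horizon-free critic term of~\cite{tavakoli2026} is $2.5\eta$ in our units. Theorem~\ref{th:main} lowers it to $1.06\eta$. With the same bound on $e^\TT$, it certifies equilibrium distance at most $\alpha_t(z)+1.76\eta$, for every horizon.

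\paragraph{Scope of the results.}
Equilibrium distance requires the Sharpe-type bound~\eqref{eq:theta}. Market impact and charges that depend on previous holdings are not covered. Corollary~\ref{cor:feedback} is first order in $\nu$, and we do not claim that it is sharp. The constants in Theorem~\ref{th:data} are not numerically optimised, and the path length needed to collect $n$ transitions depends on the rarest state. We report no experiments.

\section{Single-history certificate}\label{sec:upper}
This section proves Theorem~\ref{th:data}(a). The path can be generated from independent stacks of i.i.d.\ transitions, one stack per state. By irreducibility, every state is visited infinitely often. The recorded data thus have the law of the first $n$ entries of each stack. We reuse them at all dates, which a union bound permits.

We use two standard facts~\cite{vershynin2018}, Lemma~2.7.7 and Corollary~2.8.3. A product of sub-Gaussian variables is sub-exponential, with norm at most the product of their norms. An average of $j\ge x\ge1$ independent centred variables with sub-exponential norm at most $M$ is $O(M\sqrt{x/j})$ in absolute value, except with probability $2e^{-x}$. Applying the second fact on a $1/4$-net of the sphere, of size at most $9^d$, gives Euclidean and operator-norm bounds with $x$ replaced by $O(d+x)$.

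\paragraph{Statistics.}
Fix $(t,z)$ and let $\gamma=m/(2\varphi)-\Cov(R,Y_t)$. Equation~\eqref{eq:J} gives $v_t[c_{t+1}]=w_t+\Sigma^{-1}\gamma$. Therefore
\[
 \alpha=\|\gamma\|_{\Sigma^{-1}},\qquad
 e^\TT=c_t-\E Y_t-m^\top\Sigma^{-1}\gamma.
\]
Two transitions provide an unbiased estimate of $\gamma$:
\[
 \xi=\frac{R^{(1)}+R^{(2)}}{4\varphi}
 -\frac{(R^{(1)}-R^{(2)})(Y_t^{(1)}-Y_t^{(2)})}2.
\]
Split the transitions from $z$ into three groups of $\lfloor n/6\rfloor$ pairs. From the first, compute the mean return $\widehat m$ and the average $\widehat\Sigma$ of $(R^{(1)}-R^{(2)})(R^{(1)}-R^{(2)})^\top/2$. Put $\Omega=\widehat\Sigma^{-1}$, and return an infinite bound if the inverse does not exist. Let $\gamma_1,\gamma_2$ be the averages of $\xi$ in the other two groups, and let $\bar Y$ be the sample mean of $Y_t$. Define
\[
 \widehat\alpha=\sqrt{(\gamma_1^\top\Omega\gamma_2)_+},\qquad
 \widehat e=c_t-\bar Y-\widehat m^\top\Omega\gamma_1.
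\]

\paragraph{Concentration.}
Both statistics are invariant under linear changes of asset coordinates, so we may assume $\Sigma=I$. Then $\|m\|\le\theta$, and unit projections of $\xi-\gamma$ have sub-exponential norm at most $C$. The condition on $n$ makes $r_d$ smaller than any required constant. It also gives $r_d^3\le r_0$, that is, $r_dr\le r_0$.

Each of the following seven inequalities fails with probability at most $2e^{-\ell}$:
\begin{gather*}
 \|\widehat m-m\|\le Cr_d,\quad\|\widehat\Sigma-I\|\le Cr_d,\quad
 \|\gamma_1-\gamma\|\le Cr_d,\\
 |x^\top(\gamma_1-\gamma)|\le Cr_0\|x\|\quad\text{for }x=\Omega\gamma\text{ and }x=\Omega\widehat m,\\
 |(\Omega\gamma_1)^\top(\gamma_2-\gamma)|\le Cr_0\|\Omega\gamma_1\|,\quad
 |\bar Y-\E Y_t|\le Cr_0.
\end{gather*}
In the directional bounds, the direction is independent of the group being averaged, so we may condition on it. All seven hold at every $(t,z)$ with probability at least $1-\delta$. On this event, $\|\Omega-I\|\le Cr_d$ and $\|\Omega\widehat m-m\|\le Cr_d$.

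\paragraph{Actor residual.}
Write
\[
 \gamma_1^\top\Omega\gamma_2=\gamma^\top\Omega\gamma
 +(\gamma_1-\gamma)^\top\Omega\gamma+\gamma_1^\top\Omega(\gamma_2-\gamma).
\]
Since $r_0\le r$, this gives $|\widehat\alpha^2-\alpha^2|\le C(r_d\alpha^2+r\alpha+r^2)$. If $\alpha\ge r$, divide by $\widehat\alpha+\alpha\ge\alpha$. If $\alpha<r$, the same inequality gives $\widehat\alpha\le Cr$. In both cases $|\widehat\alpha-\alpha|\le C_1(r_d\alpha+r)$ for a constant $C_1$. Hence $\alpha^+=(\widehat\alpha+C_1r)/(1-C_1r_d)$ satisfies
\[
 \alpha\le\alpha^+\le\alpha+C(r_d\alpha+r).
\]

\paragraph{Critic residual.}
For a constant $C_2$,
\begin{align*}
 |\widehat e-e^\TT|&\le|\bar Y-\E Y_t|+|(\Omega\widehat m)^\top(\gamma_1-\gamma)|
 +\|\Omega\widehat m-m\|\alpha\\
 &\le C_2(r_0+r_d\alpha).
\end{align*}
Set $\eta_T^+=0$ and $\eta_t^+=[\widehat e_t]_\infty+C_2(r_0+r_d\|\alpha_t^+\|_\infty)$. Using $r_dr\le r_0$, we obtain
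\[
 \eta_t\le\eta_t^+\le\eta_t+C(r_0+r_d\alpha_{\max}).
\]

Run Eq.~\eqref{eq:S} on $\eta^+$ to obtain $S^+$, and put $B_t=\alpha_t^++\kappa S_{t+1}^+$. Theorem~\ref{th:main} shows that $B_t$ bounds the distance. The upper bound on $B_t$ follows from $S_{t+1}^+-S_{t+1}\le\Gamma_T\max_k(\eta_k^+-\eta_k)$ and $\Gamma_T\ge1$.

At the exact pair all residuals vanish, so $B_t\le C(r+\Gamma_Tr_0)$. This is at most $\varepsilon$ under Eq.~\eqref{eq:nupper}. For $\varepsilon\le d^{-1/2}$, Eq.~\eqref{eq:nupper} also implies the initial condition on $n$. This proves part~(a).

Dropping the last term of $\widehat e$ estimates $e^\emptyset$ instead. The same argument then certifies $\sqrt{\mathcal E_t^\emptyset/\varphi}$, with $\rho$ in place of $\Lambda$.

\section{Sample lower bounds}\label{sec:lower}
This section proves Theorem~\ref{th:data}(b). Let $\mathbb P_0$ be the law of the data in a market where the submitted pair is exact. Let $\mathbb P_1$ be a mixture over markets where the same policy has distance at least $2\varepsilon$. For a decisive audit, data processing gives
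\begin{equation}\label{eq:kl}
 \mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge(1-2\delta)\log\frac{1-\delta}\delta
 \ge\frac14\log\frac1\delta.
\end{equation}
We construct one such pair of laws for each term of Eq.~\eqref{eq:nlower}.

\paragraph{Horizon.}
Use Eq.~\eqref{eq:market} with $\lambda_t=\lambda^*<1$ at all dates. Add $d-1$ independent standard normal assets. If $N>2$, split regime $-1$ into $N-1$ equally likely identical copies. Submit the exact pair: $w_t=-\theta z/(2\varphi)$ in the first asset, zero in the others, and the constant critic $c_t=(T-t)\theta^2/(2\varphi)$.

In the alternative, raise the first asset's mean in regime $+1$ by $x\in(0,\theta]$. Both markets satisfy the coefficient bounds. Their sub-Gaussian norms are bounded in terms of $(\rho,\kappa,\theta,\varphi)$. Given the successor state, the shifted return is normal with variance $1-\kappa^2$, so
\[
 \mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac{nx^2}{2(1-\kappa^2)}.
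\]

Let $\kappa'=\kappa\sqrt{1-\lambda^{*2}}$, so that $\Lambda=\lambda^*+\theta\kappa'$. Write the alternative equilibrium continuation as a constant plus $\chi_tz$, and the alternative mean as $m'(z)$. The equilibrium position is $m'(z)/(2\varphi)-\kappa'\chi_{t+1}$. Equation~\eqref{eq:reference} gives $\chi_T=0$ and
\[
 \chi_t=-\frac{x(2\theta-x)}{4\varphi}+\Bigl(\Lambda-\frac{\kappa'x}2\Bigr)\chi_{t+1}.
\]
Choose $x=16\varphi\varepsilon/(\kappa'\theta\Gamma_T)$. Since $\Gamma_T\ge1$, a small $\varepsilon_0$ independent of $T$ ensures $x\le\theta$ and $\kappa'x\Gamma_T\le1$. In particular, $\Lambda-\kappa'x/2>0$. Convexity of powers and the inequality $\sum_{k=1}^{T-2}k\Lambda^{k-1}\le\Gamma_T^2$ yield
\[
 \sum_{k=0}^{T-2}\Bigl(\Lambda-\frac{\kappa'x}2\Bigr)^k
 \ge\Gamma_T-\frac{\kappa'x}2\Gamma_T^2\ge\frac{\Gamma_T}2.
\]
At date zero in regime $-1$, the submitted position is therefore wrong by
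\[
 \kappa'|\chi_1|\ge\kappa'x\theta\Gamma_T/(8\varphi)=2\varepsilon.
\]
Equation~\eqref{eq:kl} forces $n$ to be at least a constant times $\Gamma_T^2\log(1/\delta)/\varepsilon^2$.

\paragraph{Dimension.}
Let states be i.i.d.\ uniform and returns be independent $\mathcal N(0,I_d)$ vectors. Submit the exact pair $w=0$, $c=0$. In the alternative, one state has mean return $x\omega/\sqrt d$, where $x=4\varphi\varepsilon\le\theta$ and $\omega$ is uniform on $\{-1,1\}^d$. There is no hedging demand, so the distance at that state is $x/(2\varphi)=2\varepsilon$.

Put $b^2=nx^2/d$. The mixture likelihood ratio is $\prod_{j=1}^de^{-b^2/2}\cosh(bW_j)$, where the $W_j$ are standard normal under $\mathbb P_0$. Since $\log\cosh y\ge y^2/2-y^4/12$,
\[
 \mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le db^4/4=n^2x^4/(4d).
\]
Equation~\eqref{eq:kl} forces $n$ to be at least a constant times $\sqrt{d\log(1/\delta)}/\varepsilon^2$. Averaging the two lower bounds proves Eq.~\eqref{eq:nlower}.

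\section{Conclusion}
Actor and critic residuals locate the mean--variance equilibrium policy, in addition to bounding one-step gains. The factor $\Lambda$ describes exactly how residual errors travel backwards when later dates re-optimise, and two regimes already give the worst case. The same factor determines how much market history any audit needs. Comparing $\beta^2$ with $(1-\rho)/(1+\rho)$ tells a validator whether certification is guaranteed to remain informative at long horizons.

\end{document}
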